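# A Short Proof of Jacobian Nonsingularity in Nonlinear Symmetric Conic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear symmetric conic programming (NSCP) problems with twice continuously differentiable data. Wang and Kong proved that, under constraint nondegeneracy and the strong second-order sufficient condition, every element of Clarke's generalized Jacobian of the Karush–Kuhn–Tucker (KKT) mapping is nonsingular at the KKT point. We give a short proof that needs no formula for the generalized Jacobian of the metric projector. First, differentiating the complementarity identity gives one linear equation satisfied by all generalized Jacobians of the projector. Then a commutation argument turns this equation into the required curvature inequality. As an application, under the same hypotheses, the Jacobians of a smoothed KKT system are shown to have uniformly bounded inverses near the KKT point.

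## 1. Introduction

The subject of this paper is the NSCP problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in K. \tag{1}$$

Here $X$ and $Y$ are finite-dimensional real inner product spaces, and $K\subset Y$ is the cone of squares of a Euclidean Jordan algebra. The functions $f:X\to\mathbb R$, $h:X\to\mathbb R^m$ and $g:X\to Y$ are twice continuously differentiable.

The metric projector $\Pi_K$ turns the KKT conditions of (1) into a locally Lipschitz equation $F=0$. Nonsingularity of Clarke's generalized Jacobian $\partial F$ at a solution is a standard hypothesis in stability theory and in the analysis of Newton-type methods.

For nonlinear programming, Robinson [1] derived strong regularity of the KKT system from the strong second-order sufficient condition and linear independence of the active gradients. Bonnans and Ramírez [2] characterized strong regularity for second-order cone programs. Sun [3] did so for semidefinite programs and proved its equivalence with nonsingularity of $\partial F$.

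For composite problems, Tang and Wang [4], Mordukhovich, Tang, and Wang [5], and Ouyang and Milzarek [6] obtained results of this kind, including converses, by second-order variational analysis. They assume cone reducibility or decomposability, together with further structural conditions that must be verified for the cone at hand.

For symmetric cones, Kong, Tunçel, and Xiu computed $\partial\Pi_K$ in [7] and characterized nonsingularity for linear problems in [8]. Wang and Kong [9, Theorem 2] proved that, for (1), constraint nondegeneracy and the strong second-order sufficient condition imply nonsingularity of every element of $\partial F$. Their proof follows the pattern of [3]. It uses the formula of [7], which rests on the differential calculus of Löwner operators [10]. It also uses a nonsmooth chain rule, formulas for tangent cones, and a block-by-block computation of the curvature term.

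We prove the same theorem without these ingredients. Write $\mathcal L(a)$ for Jordan multiplication by $a$. Differentiating $\Pi_K(w)\cdot(\Pi_K(w)-w)=0$ shows that every $V\in\partial\Pi_K(u)$ satisfies

$$SV=B(I-V),\qquad\text{where } B=\mathcal L(\Pi_K(u)),\quad S=\mathcal L(\Pi_K(u)-u).$$

Since $V$ is self-adjoint, this equation forces it to commute with $B$, and the curvature inequality then takes one line. Beyond calculus and elementary convexity, we use only the textbook facts collected in Theorem 1.

Linearizing complementarity is an old idea. It underlies the interior-point direction of Alizadeh, Haeberly, and Overton [11], and Sun and Sun [12] used Lyapunov operators to differentiate the matrix absolute value. Closest to our use, Busseti, Moursi, and Boyd [13, Appendix B] obtain the derivative of the semidefinite projector at a nonsingular matrix by solving the resulting Sylvester equation. The point here is that the equation need not be solved. Left as it is, it passes to limits and convex hulls, also at singular points, and it carries enough information for the theorem. The concluding kernel argument is that of [3, 9].

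Section 2 derives the equation and the curvature inequality. Section 3 proves the theorem, and Section 4 applies it to a smoothed KKT system.

## 2. Preliminaries

For a linear operator $A$, we write $A^*$ for its adjoint and $A^\dagger$ for its Moore–Penrose inverse. The symbol $\preceq$ denotes the semidefinite order on self-adjoint operators. For a locally Lipschitz mapping $\Xi$, Clarke's generalized Jacobian is

$$\partial\Xi(u):=\operatorname{conv}\Big\{\lim_{n\to\infty}\Xi'(w_n):\ w_n\to u,\ \Xi\text{ is Fréchet differentiable at }w_n\Big\}. \tag{2}$$

The first lemma is well known (see [14]), and we include its proof.

**Lemma 1.** *Let $C\subset Y$ be nonempty, closed and convex. Every $V\in\partial\Pi_C(u)$ is self-adjoint and satisfies $0\preceq V\preceq I$.*

*Proof.* The projector is $1$-Lipschitz and is the gradient of the convex function $w\mapsto\max_{c\in C}\{\langle w,c\rangle-\frac12\|c\|^2\}$. Wherever $\Pi_C'(w)$ exists, it is therefore the second Fréchet derivative of a convex function, hence self-adjoint and positive semidefinite. Its norm is at most $1$. These properties are preserved by limits and convex combinations. ∎

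### 2.1. Euclidean Jordan Algebras

The space $Y$ carries a commutative bilinear product with unit $e$ and with $a\cdot(a^2\cdot w)=a^2\cdot(a\cdot w)$. Each operator $\mathcal L(a):w\mapsto a\cdot w$ is self-adjoint, and $K=\{a^2:a\in Y\}$. The algebra need not be simple. A *Jordan frame* is a family $c_1,\dots,c_r$ of primitive idempotents with $c_j\cdot c_l=0$ for $j\ne l$ and $\sum_jc_j=e$.

**Theorem 1** ([15, Theorems III.1.2, III.2.1 and IV.2.1]).

1. *Every $w\in Y$ can be written as $w=\sum_j\lambda_jc_j$ for some Jordan frame and real numbers $\lambda_j$.*
2. *The cone $K$ is closed, convex and self-dual.*
3. *Each Jordan frame gives an orthogonal (Peirce) decomposition $Y=\bigoplus_{j\le l}Y_{jl}$ such that, for all real $a_1,\dots,a_r$, the operator $\mathcal L(\sum_i a_ic_i)$ acts on $Y_{jl}$ as the scalar $(a_j+a_l)/2$.*

For $w=\sum_j\lambda_jc_j$, put $w_\pm=\sum_j\max(\pm\lambda_j,0)\,c_j$. Then $w=w_+-w_-$, where $w_\pm\in K$ have product zero and hence are orthogonal. By self-duality, $\langle w-w_+,c-w_+\rangle=-\langle w_-,c\rangle\le0$ for all $c\in K$. Thus $\Pi_K(w)=w_+$, and

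$$\Pi_K(w)\cdot\big(\Pi_K(w)-w\big)=0\qquad\text{for all }w\in Y. \tag{3}$$

For the rest of this section, fix $u=\sum_j\lambda_jc_j$ and put

$$b:=u_+=\sum_jb_jc_j,\qquad s:=u_-=\sum_js_jc_j,\qquad B:=\mathcal L(b),\qquad S:=\mathcal L(s). \tag{4}$$

Let $\alpha$, $\beta$ and $\gamma$ be the sets of indices with $\lambda_j>0$, $\lambda_j=0$ and $\lambda_j<0$, respectively. For $p\in Y$, let $p_{\beta\gamma}$ be the sum of the components of $p$ in the spaces $Y_{jl}$ with one index in $\beta$ and the other in $\gamma$. Define $p_{\gamma\gamma}$ likewise.

Let $\mathcal V(u)$ be the set of self-adjoint operators $V$ on $Y$ such that

$$0\preceq V\preceq I\qquad\text{and}\qquad SV=B(I-V). \tag{5}$$

**Proposition 1.** *$\partial\Pi_K(u)\subset\mathcal V(u)$.*

*Proof.* Wherever $\Pi_K'(w)$ exists, the product rule applied to (3) gives

$$\mathcal L\big(\Pi_K(w)-w\big)\,\Pi_K'(w)=\mathcal L\big(\Pi_K(w)\big)\,\big(I-\Pi_K'(w)\big).$$

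As $w\to u$, the two multiplication operators tend to $S$ and $B$. So each limit in (2) solves $SV=B(I-V)$. The equation is affine in $V$, so convex combinations solve it too. Lemma 1 gives the other requirements. ∎

The tangent cone $\mathcal T_K(b)$ is the closure of the cone generated by $K-b$. Its lineality space is $\operatorname{lin}\mathcal T_K(b)=\mathcal T_K(b)\cap-\mathcal T_K(b)$. We need only one fact about it.

**Proposition 2.** *If $B\zeta=0$, then $\zeta$ is orthogonal to $\operatorname{lin}\mathcal T_K(b)$.*

*Proof.* Write $\zeta=\sum_i\mu_iq_i$ in a Jordan frame $q_1,\dots,q_r$. Then

$$0=\langle b\cdot\zeta,\zeta\rangle=\langle b,\zeta^2\rangle=\sum_i\mu_i^2\langle b,q_i\rangle.$$

Each term is nonnegative, so $\langle b,q_i\rangle=0$ whenever $\mu_i\neq0$. For such $i$, the functional $\langle q_i,\cdot\rangle$ is nonnegative on $K-b$, hence on $\mathcal T_K(b)$. It therefore vanishes on $\operatorname{lin}\mathcal T_K(b)$. ∎

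### 2.2. A Linear-Quadratic Function

For a real number $t$, put $t^\dagger=1/t$ if $t\ne0$, and put $0^\dagger=0$. The pseudoinverse of $b$ is $b^\dagger=\sum_jb_j^\dagger c_j$.

**Definition 1** ([9]). For $p\in Y$, set $\Upsilon_b(s,p):=4\langle s\cdot p,\ b^\dagger\cdot p\rangle$.

The next proposition expresses in terms of $B$ and $S$ the two objects that enter the second-order condition.

**Proposition 3.** *Let $p\in Y$.*

1. *$\Upsilon_b(s,p)=\langle p,B^\dagger Sp\rangle$.*
2. *If $Sp$ lies in the range of $B$, then $p_{\beta\gamma}=0$ and $p_{\gamma\gamma}=0$.*

*Proof.* On $Y_{jl}$, the operators $4\mathcal L(b^\dagger)S$ and $B^\dagger S$ act as the scalars

$$(b_j^\dagger+b_l^\dagger)(s_j+s_l)\qquad\text{and}\qquad(b_j+b_l)^\dagger(s_j+s_l).$$

These agree, because $s_j+s_l\neq0$ forces $b_j=0$ or $b_l=0$. This proves part 1. Part 2 holds because, on each $Y_{jl}$ contributing to $p_{\beta\gamma}$ or $p_{\gamma\gamma}$, the operator $B$ is zero and $S$ is a positive scalar. ∎

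We now prove the curvature inequality. For $V\in\partial\Pi_K(u)$ it is [9, Lemma 4], and its semidefinite case is due to Sun [3].

**Lemma 2.** *For all $V\in\mathcal V(u)$ and $k\in Y$,*

$$\langle Vk,(I-V)k\rangle\ \ge\ \Upsilon_b(s,Vk).$$

*Proof.* By (5), $(B+S)V=B$. Taking adjoints gives $V(B+S)=B$, so

$$VB=V(B+S)V=BV.$$

Thus $V$ commutes with the orthogonal projector $P=B^\dagger B$, which is a polynomial in $B$. The operators $V-V^2$ and $I-P$ are positive semidefinite and commute, so their product is positive semidefinite. Using (5) again,

$$V-V^2\ \succeq\ (V-V^2)P\ =\ VB^\dagger B(I-V)\ =\ VB^\dagger SV.$$

Evaluate these quadratic forms at $k$ and apply Proposition 3(1). ∎

## 3. Optimality Conditions and Nonsingularity

The Lagrangian of (1) is $L(x,y,z)=f(x)+\langle y,h(x)\rangle-\langle z,g(x)\rangle$. The KKT conditions require that $\nabla_xL(x,y,z)=0$, that $h(x)=0$, and that $-z$ lie in the normal cone to $K$ at $g(x)$. Equivalently,

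$$F(x,y,z):=\begin{pmatrix}\nabla_xL(x,y,z)\\ h(x)\\ g(x)-\Pi_K(g(x)-z)\end{pmatrix}=0. \tag{6}$$

Let $(x^*,y^*,z^*)$ be a KKT point. We use the notation of Section 2 with $u=g(x^*)-z^*$, so that $b=g(x^*)$ and $s=z^*$. *Constraint nondegeneracy* is the condition

$$\begin{pmatrix}h'(x^*)\\ g'(x^*)\end{pmatrix}X+\begin{pmatrix}0\\ \operatorname{lin}\mathcal T_K(g(x^*))\end{pmatrix}=\begin{pmatrix}\mathbb R^m\\ Y\end{pmatrix}. \tag{7}$$

As in [9], put

$$\operatorname{app}(y^*,z^*):=\{d\in X:\ h'(x^*)d=0,\ [g'(x^*)d]_{\beta\gamma}=0,\ [g'(x^*)d]_{\gamma\gamma}=0\}.$$

**Definition 2** ([9]). The *strong second-order sufficient condition* holds at the KKT point if

$$\langle d,\nabla^2_{xx}L(x^*,y^*,z^*)d\rangle+\Upsilon_{g(x^*)}(z^*,g'(x^*)d)>0\qquad\text{for all }d\in\operatorname{app}(y^*,z^*)\setminus\{0\}. \tag{8}$$

For an operator $V$ on $Y$, define the operator $\mathcal W(x,y,z;V)$ on $X\times\mathbb R^m\times Y$ by

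$$\mathcal W(x,y,z;V)\begin{pmatrix}\xi\\ \eta\\ \zeta\end{pmatrix}:=\begin{pmatrix}\nabla^2_{xx}L(x,y,z)\xi+h'(x)^*\eta-g'(x)^*\zeta\\ h'(x)\xi\\ g'(x)\xi-V(g'(x)\xi-\zeta)\end{pmatrix}. \tag{9}$$

The first assertion below is [9, Theorem 2]. The assumption made there that $x^*$ is a local minimizer is not needed.

**Theorem 2.** *Let $(x^*,y^*,z^*)$ be a KKT point of (1) satisfying constraint nondegeneracy (7) and the strong second-order sufficient condition (8). Then every element of $\partial F(x^*,y^*,z^*)$ is nonsingular. More generally, $\mathcal W(x^*,y^*,z^*;V)$ is nonsingular for every $V\in\mathcal V(u)$.*

*Proof.* We first check that the second assertion contains the first. Suppose that $F$ is differentiable at $(x,y,z)$. Varying $z$ alone in (6) shows that $\Pi_K$ is differentiable at $g(x)-z$, and the ordinary chain rule gives

$$F'(x,y,z)=\mathcal W\big(x,y,z;\Pi_K'(g(x)-z)\big).$$

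The mapping $\mathcal W$ is continuous and is affine in $V$, and $\|\Pi_K'\|\le1$. Passing to subsequences and convex combinations, we see that each element of $\partial F(x^*,y^*,z^*)$ equals $\mathcal W(x^*,y^*,z^*;V)$ for some $V\in\partial\Pi_K(u)$. By Proposition 1, this $V$ lies in $\mathcal V(u)$.

Now let $V\in\mathcal V(u)$, and let $(\xi,\eta,\zeta)$ be in the kernel of $\mathcal W(x^*,y^*,z^*;V)$. Write $H=\nabla^2_{xx}L(x^*,y^*,z^*)$, $p=g'(x^*)\xi$ and $k=p-\zeta$. The third row of (9) gives $p=Vk$, and hence $-\zeta=(I-V)k$. So (5) yields

$$Sp=-B\zeta. \tag{10}$$

By (10), Proposition 3(2) and the second row of (9), we have $\xi\in\operatorname{app}(y^*,z^*)$. Taking the inner product of the first row with $\xi$ and applying Lemma 2, we get

$$0=\langle\xi,H\xi\rangle-\langle p,\zeta\rangle=\langle\xi,H\xi\rangle+\langle Vk,(I-V)k\rangle\ \ge\ \langle\xi,H\xi\rangle+\Upsilon_b(s,p).$$

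Condition (8) forces $\xi=0$.

It follows that $p=0$. Thus $B\zeta=0$ by (10), and the first row becomes $h'(x^*)^*\eta-g'(x^*)^*\zeta=0$. By this equation and Proposition 2, the vector $(\eta,-\zeta)$ is orthogonal to both summands on the left of (7). Hence $\eta=0$ and $\zeta=0$, and the kernel is trivial. ∎

## 4. Application

Theorem 2 requires only (5), so it also applies to operators that arise by smoothing. For $\varepsilon>0$, let

$$\Phi_\varepsilon(w):=\tfrac12\Big(w+\sqrt{w^2+4\varepsilon^2e}\Big)$$

be the Chen–Harker–Kanzow–Smale smoothing of $\Pi_K$. It is smooth, because squaring is a bijection of $\operatorname{int}K$ whose derivative $2\mathcal L(a)$ is invertible by Theorem 1(3). Let $F_\varepsilon$ be the mapping (6) with $\Phi_\varepsilon$ in place of $\Pi_K$. Smoothing Newton methods need bounds on the inverse of $F_\varepsilon'$. For linear semidefinite programs, results of this kind are due to Chan and Sun [16].

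**Theorem 3.** *Under the hypotheses of Theorem 2, there are $\delta,\kappa>0$ such that $F_\varepsilon'(x,y,z)$ is invertible and $\|F_\varepsilon'(x,y,z)^{-1}\|\le\kappa$ whenever $0<\varepsilon<\delta$ and $\|(x,y,z)-(x^*,y^*,z^*)\|<\delta$.*

*Proof.* Differentiating the identity $\Phi_\varepsilon(w)\cdot(\Phi_\varepsilon(w)-w)=\varepsilon^2e$ gives

$$\mathcal L\big(\Phi_\varepsilon(w)-w\big)\,\Phi_\varepsilon'(w)=\mathcal L\big(\Phi_\varepsilon(w)\big)\,\big(I-\Phi_\varepsilon'(w)\big).$$

Both $\Phi_\varepsilon(w)$ and $\Phi_\varepsilon(w)-w$ have positive coefficients in a Jordan frame of $w$. By Theorem 1(3), $\Phi_\varepsilon'(w)$ therefore acts on each Peirce space of that frame as a scalar in $(0,1)$. In particular, it is self-adjoint and lies between $0$ and $I$. Also $\|\Phi_\varepsilon(w)-\Pi_K(w)\|\le\varepsilon\|e\|$. Hence every cluster point of $\Phi_\varepsilon'(w)$ as $(\varepsilon,w)\to(0,u)$ belongs to $\mathcal V(u)$.

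If the theorem were false, the least singular value of

$$F_\varepsilon'(x,y,z)=\mathcal W\big(x,y,z;\Phi_\varepsilon'(g(x)-z)\big)$$

would tend to zero along some sequence $(\varepsilon,x,y,z)\to(0,x^*,y^*,z^*)$. A subsequence would give $V\in\mathcal V(u)$ with $\mathcal W(x^*,y^*,z^*;V)$ singular, contradicting Theorem 2. ∎

## 5. Conclusion

Under constraint nondegeneracy and the strong second-order sufficient condition, nonsingularity of the generalized KKT Jacobian of an NSCP problem follows from three properties of $V\in\partial\Pi_K(u)$. These are self-adjointness, the bounds $0\preceq V\preceq I$, and the linearized complementarity equation $SV=B(I-V)$. Each is immediate where the projector is differentiable, and each survives limits and convex combinations, so $\partial\Pi_K(u)$ never has to be computed. The same properties cover the smoothed system. The converse implication is not treated here.
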